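# STOCHASTIC PROGRAMS WITH RECOURSE: ON THE CONVERGENCE OF THE L-SHAPED METHOD IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Walkup and Wets [14] showed that the expected recourse cost $Q(x)$ of a stochastic program is lower semicontinuous unless it takes the value $-\infty$, and that it can nevertheless be discontinuous. The usual algorithm for such programs is the L-shaped method of Van Slyke and Wets [13], that is, Benders decomposition [3] or the cutting-plane method of Cheney and Goldstein [4] and Kelley [8] applied to $Q$. Its standard analysis needs a bound $L$ on the slopes of the cuts, which need not exist in the generality of [14]. When the bound does exist, the analysis allows about $(L/\varepsilon)^n$ steps for accuracy $\varepsilon$, where $n$ is the number of first-stage variables.

Our main result is that, for fixed $n\ge2$, the worst-case number of steps is of the exact order
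$$(\log (L/\varepsilon))^{n+1},$$
provided the master programs have unique solutions or their ties are resolved by a fixed rule of the kind described below. Under the same proviso, convergence needs no bound on the slopes at all, as long as $Q$ is finite and lower semicontinuous on a compact feasible set.

The problem is to minimize $c(x)+Q(x)$ over a nonempty compact convex set $K\subset\mathbb R^n$, where $c$ and $Q$ are finite, convex and lower semicontinuous on $K$. A *cut* is an affine function which is at most $Q$ on $K$. Starting from a cut $\ell_0$, step $k=1,2,\dots$ finds an optimal solution $(x_k,\theta_k)$ of the *master program*
$$\text{minimize } c(x)+\theta\quad\text{subject to } x\in K,\quad \theta\ge \ell_j(x)\quad(0\le j<k). \tag{1}$$
If the gap $r_k=Q(x_k)-\theta_k$ is at most $\varepsilon$, then the *trial point* $x_k$ is $\varepsilon$-optimal and the method stops. Otherwise it adds a cut $\ell_k$ with
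$$\ell_k(x_k)\ge\theta_k+\tfrac12 r_k. \tag{2}$$
The classical choice is an *exact* cut, given by a subgradient, for which $\ell_k(x_k)=Q(x_k)$. We admit (2) because lower semicontinuity guarantees such a cut even where there is no subgradient.

By a *fixed rule* for ties we mean the following. A convex function $\psi:\mathbb R^n\to\mathbb R$, possibly zero, is chosen in advance. Among the optimal solutions of (1) we keep those which minimize $\psi(x)$, and of these we take the one with lexicographically least $x$. The lexicographic and least-norm rules are examples. When (1) has a unique solution the rule plays no part.

The upper bound rests on a lemma about cutting-plane methods in general.

**LEMMA.** *Let $Z\subset\mathbb R^m$ be a convex set with a convex order. Suppose that points $z_1,\dots,z_N$, affine functions $a_1,\dots,a_N$, positive numbers $r_1,\dots,r_N$ and a number $\Lambda\ge1$ satisfy, for all $j$ and $k$:*

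(i) *$z_k$ is the least point of $\{z\in Z\mid a_i(z)\le0\text{ for all }i<k\}$;*

(ii) *$a_k(z_k)\ge r_k/2$;*

(iii) *$-\Lambda r_k\le a_j(z_k)\le r_k$.*

*Then $N\le\binom{G+m}{m}$, where $d=m+1$ and $G=\lfloor(8d^2+1)^d(1+d\log_2\Lambda)\rfloor$.*

Convex orders are defined, and the lemma is proved, in § 2. In § 3 we obtain the next two theorems.

**THEOREM 1.** *Suppose ties are resolved by a fixed rule, and the values on $K$ of the cuts $\ell_0,\ell_1,\dots$ all lie in one interval of length $\Delta\ge\varepsilon>0$. Then the method stops after adding at most*
$$C_n\,(1+\log_2(\Delta/\varepsilon))^{n+1}$$
*cuts, where $C_n$ depends only on $n$. If the cuts, including $\ell_0$, are exact with slopes at most $L$, and $K$ has diameter $D$, then their values lie in an interval of length $2LD$.*

**THEOREM 2.** *Suppose ties are resolved by a fixed rule. Then for every $\varepsilon>0$ the method stops after finitely many steps, however large the slopes of the cuts may be.*

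For a stochastic program with recourse whose $Q$ is finite on $K$, lower semicontinuity on $K$ follows from the lemma of [14]. Theorem 2 therefore needs no further condition on the random variables. We also show in § 3 that, for fixed $n$, bounded $K$ and rational data with finitely many scenarios, the L-shaped method with the lexicographic rule and most violated feasibility cuts ends in polynomially many steps. Section 4 shows that the exponent in Theorem 1 is the right one.

**THEOREM 3.** *For each $n\ge2$ there is $\gamma_n>0$ with the following property. For every sufficiently small $\varepsilon$ there are a polytope $K\subset[0,1]^n$, a polyhedral convex function $Q$ on $\mathbb R^n$ with Lipschitz constant $1$, and a starting point such that, with $c=0$ and cuts given by subgradients of $Q$, none of the first $\gamma_n(\log(1/\varepsilon))^{n+1}$ trial points is $\varepsilon$-optimal. At each of these steps the master solution and the subgradient are unique.*

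The earlier general upper bounds known to us are powers of $1/\varepsilon$; see Lan [10]. Geometric convergence has been proved under additional hypotheses involving strong convexity [15], [16]. An example of Nemirovskii [6, Chap. XV] takes on the order of $\varepsilon^{-(n-2)/2}$ steps, which might suggest that a power of $1/\varepsilon$ cannot be avoided. That example, recalled in § 4, chooses unfavorably among tied solutions, and Theorem 1 shows that every example of its kind must do so. A related example of Nesterov [11, § 3.3.2] gives a lower bound exponential in $n$ and linear in $\log(1/\varepsilon)$.

Our results concern the classical method with one aggregated cut per step, all cuts retained, and (1) solved exactly. Center-of-gravity and ellipsoid methods have better guarantees, and our constant $C_n$ is as large as $\exp(O(n^2\log n))$.

**2. Proof of the lemma.** We shall attach two sets of indices to each step, a very small one looking backward and one of logarithmic size looking forward. The way these sets intersect will limit the number of steps.

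**DEFINITION.** A strict total order $\prec$ on a convex set $Z$ is *convex* if $\{z\in Z\mid z\prec z'\}$ is convex for every $z'\in Z$.

The backward sets come from a familiar use of Helly's theorem; compare [1].

**PROPOSITION 1.** *Suppose a finite or infinite sequence satisfies* (i), *and $a_k(z_k)>0$ for all $k$. Then for each $k$ there is a set $B_k\subset\{1,\dots,k-1\}$ with at most $m$ elements such that every convex combination $z$ of $z_1,\dots,z_{k-1}$ satisfies $a_j(z)>0$ for some $j\in B_k$.*

*Proof.* Let $i<k$. The point $z_k$ belongs to the set of which $z_i$ is the least point, and it differs from $z_i$ because $a_i(z_i)>0\ge a_i(z_k)$. Hence $z_i\prec z_k$. Since the order is convex, every point of $P=\operatorname{conv}\{z_1,\dots,z_{k-1}\}$ precedes $z_k$.

By (i), the set $P$ and the sets $\{a_j\le0\}$, $j<k$, have no common point. Helly's theorem gives at most $m+1$ of them with no common point. One of these is $P$, because all the others contain $z_k$. Let $B_k$ consist of the indices of the rest. ∎

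We need two known facts. The first is a form of Minkowski's inequality for the centroid.

**PROPOSITION 2.** *Let $U$ be a polytope of dimension at most $d$ with centroid $w$. If a linear function $f$ satisfies $f\le1$ on $U$ and $f(w)\ge0$, then $f\ge-d$ on $U$.*

Indeed, for every $u\in U$ the point $w+(w-u)/d$ lies in $U$ (see [12]), and it suffices to apply $f$ to this point. The second fact is the skew form of Bollobás's theorem on two families of sets, due to Frankl [5] and Kalai [7].

**PROPOSITION 3.** *Let $A_1,\dots,A_N$ be sets with at most $G$ elements and $B_1,\dots,B_N$ sets with at most $m$ elements. If $A_k\cap B_k=\emptyset$ for all $k$, and $A_s\cap B_k\ne\emptyset$ whenever $s<k$, then $N\le\binom{G+m}{m}$.*

The next proposition will bound the forward sets. Its exchange argument is the one used to construct barycentric spanners in [2].

**PROPOSITION 4.** *Let $M$ be a $p\times p$ matrix of rank at most $d$ whose entries have absolute value at most $\Lambda$, where $\Lambda\ge1$. Suppose that*
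$$M_{kk}\ge\tfrac12,\qquad M_{jk}\le0\quad(j<k),\qquad |M_{jk}|\le d\quad(j\ge k).$$
*Then $p\le(8d^2+1)^d(1+d\log_2\Lambda)$.*

*Proof.* Fix a volume form on the column space of $M$. Among the bases of this space made of columns, take one whose determinant has the largest absolute value $V$. Divide its vectors by $\Lambda$. This gives an initial basis whose vectors have entries in $[-1,1]$ and whose determinant has absolute value at least $\Lambda^{-d}V$.

Now examine the columns in order. Expand column $k$ in the current basis. If some coefficient exceeds $2$ in absolute value, replace the corresponding basis vector by column $k$. Each replacement more than doubles the absolute value of the determinant. This value never exceeds $V$, since every basis vector is a column or a column divided by $\Lambda$. So there are at most $d\log_2\Lambda$ replacements.

Group the indices $k$ according to the basis in use just after column $k$ has been examined. There are at most $1+d\log_2\Lambda$ groups. Fix one, and for $k$ in it let $v_k$ be the list of the $k$th entries of its basis vectors. Each basis vector is an initial vector or a column of index at most $k$, so $\|v_k\|_\infty\le d$. Moreover, the coefficients of column $k$ in this basis lie in $[-2,2]$. Thus for $j<k$ in the group,
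$$\tfrac12\le M_{kk}-M_{jk}\le 2d\,\|v_k-v_j\|_\infty .$$
The points $v_k$ lie in a cube of side $2d$ and dimension at most $d$, and their mutual distances in the maximum norm are at least $1/(4d)$. Hence the group has at most $(8d^2+1)^d$ members. ∎

*Proof of the lemma.* Put $M_{jk}=a_j(z_k)/r_k$. Since the $a_j$ are affine on $\mathbb R^m$, this matrix has rank at most $d$. By (i)–(iii),
$$-\Lambda\le M_{jk}\le1,\qquad M_{kk}\ge\tfrac12,\qquad M_{jk}\le0\quad(j<k).$$
For $1\le s\le N$ define
$$A_s=\{j\ge s\mid M_{ji}\ge-d\text{ for all }i\text{ with }s\le i\le j\}.$$
The principal submatrix indexed by $A_s$ satisfies the hypotheses of Proposition 4, so $A_s$ has at most $G$ elements. Let $B_k$ be given by Proposition 1. The members of $A_k$ are at least $k$ and those of $B_k$ are less than $k$, so $A_k\cap B_k=\emptyset$.

Let $s<k$. Let $U$ be the convex hull of columns $s,\dots,k-1$ of $M$, and write its centroid $w$ as a convex combination of these columns with coefficients $\lambda_i$. Then for every $j$,
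$$w_j=\tau\,a_j(\bar z),\qquad\text{where}\quad \tau=\sum_{i=s}^{k-1}\frac{\lambda_i}{r_i},\quad \bar z=\frac1\tau\sum_{i=s}^{k-1}\frac{\lambda_i}{r_i}\,z_i .$$
By Proposition 1 there is $j\in B_k$ with $w_j>0$. We have $j\ge s$, since the earlier rows are nonpositive in all these columns. Proposition 2, applied to the $j$th coordinate function on $U$, gives $M_{ji}\ge-d$ for $s\le i\le k-1$. As $j\le k-1$, it follows that $j\in A_s$.

Thus $A_s\cap B_k\neq\emptyset$, and Proposition 3 completes the proof. ∎

**3. Proofs of Theorems 1 and 2.** Take $m=n+1$ and
$$Z=\{(x,\theta)\mid x\in K,\ \theta\ge\ell_0(x)\},\qquad z_k=(x_k,\theta_k),\qquad a_j(x,\theta)=\ell_j(x)-\theta .$$
Order $Z$ by comparing the vectors $\Phi(x,\theta)=(c(x)+\theta,\psi(x),x)$ lexicographically. This is a total order because $\Phi$ is injective. It is convex because the components of $\Phi$ are convex, and the vectors lexicographically below a given vector form a convex set which is stable under decreasing coordinates.

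The fixed rule says precisely that (i) holds. Condition (ii) is (2). The upper inequality in (iii) holds because $\ell_j(x_k)\le Q(x_k)$.

*Proof of Theorem 1.* Suppose cuts are added at steps $1,\dots,N$, so that $r_k>\varepsilon$ for $k\le N$. Since $\theta_k=\max_{i<k}\ell_i(x_k)$ is a value of a cut on $K$,
$$a_j(z_k)\ge-\Delta\ge-(\Delta/\varepsilon)\,r_k .$$
The lemma applies with $\Lambda=\Delta/\varepsilon$ and gives $N\le(G+1)^{n+1}$, which is the asserted bound.

If each $\ell_j$, $j\ge0$, is exact at $x_j\in K$ and has slope at most $L$, then for $x,y\in K$,
$$\ell_i(x)-\ell_j(y)\le \ell_i(x_j)-\ell_j(x_j)+2LD\le 2LD .$$
This proves the last assertion. ∎

*Proof of Theorem 2.* Suppose the method never stops. The sequence $z_k$ is bounded, because $\theta_k\ge\ell_0(x_k)$, the function $c$ is bounded below on $K$, and $c(x_k)+\theta_k\le\min_K(c+Q)$.

For each $s\geq1$ choose a point $w_s$ in the relative interior of $P_s=\operatorname{conv}\{z_k\mid k\ge s\}$, and put
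$$J_s=\{j\ge1\mid a_j(w_s)>0\}.$$
All members of $J_s$ are at least $s$, since $a_j\le0$ on $P_s$ for $j<s$.

We claim that $J_s$ is finite. The function $Q(x)-\theta$ is finite and convex on $P_s$, so it is bounded above on a relative neighborhood of $w_s$. It majorizes every $a_j$. Consequently the functions $a_j$, $j\in J_s$, being positive at $w_s$, have a common Lipschitz constant on the affine hull of $P_s$. For $j<k$ in $J_s$ we have
$$a_j(z_j)-a_j(z_k)>\varepsilon/2 .$$
The mutual distances of the points $z_j$, $j\in J_s$, are therefore bounded away from zero. Since these points lie in a bounded set, the claim follows.

Each $w_s$ is a convex combination of finitely many $z_i$. By Proposition 1, $J_s$ meets $B_k$ for all sufficiently large $k$. Choose $s_1,\dots,s_{n+2}$ successively so that the sets $J_{s_i}$ are pairwise disjoint. For large $k$ the set $B_k$ meets all of them, although it has at most $n+1$ elements. This is a contradiction. ∎

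Since the trial points need not depend on $\varepsilon$, Theorem 2 shows that in a run with no stopping test both the master values and the best costs found converge to the optimal value.

For finitely many scenarios we can also allow $Q=+\infty$ on part of $K$. Recall from [13] that the *phase-one value* of a scenario at $x$ is the least total violation of its second-stage equations. An optimal dual solution of the phase-one program gives an affine minorant of this value which is exact at $x$. Requiring the minorant to be nonpositive is a *feasibility cut*.

**COROLLARY.** *Fix $n$. Consider stochastic linear programs with recourse having $n$ first-stage variables, a bounded first-stage polyhedron $K$, finitely many scenarios, dual feasible second-stage programs, and rational data, including $\ell_0$. Run the method with $\varepsilon=0$, the lexicographic rule, and exact cuts. Whenever $Q(x_k)=+\infty$, add instead the feasibility cut of a scenario with largest phase-one value. Obtain all cuts from basic dual solutions. Then the method finds an optimal solution or detects infeasibility in a number of steps polynomial in the binary length of the data.*

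*Proof.* The dual feasible sets do not depend on $x$, so all cuts have polynomial length. Each $z_k$ is a vertex of its master polyhedron and so has polynomial length too. Write both kinds of cuts as $a_j\le0$, and put $r_k=a_k(z_k)>0$. Then $|a_j(z_k)|\le\Lambda r_k$ for all $j,k$, with $\log\Lambda$ polynomially bounded.

Consider a run of consecutive feasibility cuts. Here $r_k$ is the largest phase-one value at $x_k$, so $a_j(z_k)\le r_k$ throughout the run. The lemma, with $Z$ the master polyhedron at the start of the run, bounds its length by a polynomial.

Next consider the steps at which ordinary cuts are added. At such a step $Q(x_k)$ is finite, and the feasibility cuts exclude no point where $Q$ is finite. So $z_k$ is also the least point of the program obtained by omitting the feasibility cuts and replacing $K$ by $K\cap\{Q<+\infty\}$. The lemma applies to this subsequence of steps and bounds its length by a polynomial. Multiplying the two bounds gives the result. ∎

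**4. The exponent $n+1$ cannot be lowered.** Let $n\ge2$ and $T\ge2$ be integers. We first construct linear inequalities which lead the method through $T^n$ points near a corner, counting in base $T$ somewhat as the Klee–Minty example [9] counts in base $2$. We then place a copy at each of $T$ vertices of a polytope. Throughout, $|y|$ denotes the sum of the coordinates of a nonnegative vector $y$.

Let $b=n2^{n+1}$. For $1\le l\le n$ put
$$\beta_l(0)=0,\qquad \beta_l(t)=b^{(n-l)T+t}\quad(1\le t<T),\qquad \beta_l(T)=\infty .$$
Order $I=\{1,\dots,T\}^n$ lexicographically, and let $\omega=(T,\dots,T)$ be its last element. For $i\in I$ define, with $1/\infty=0$,
$$\pi_i(y)=\sum_{l=1}^n \frac{y_l}{\beta_l(i_l)} .$$

**PROPOSITION 5.** *For each $i\in I$ the linear program*
$$\text{minimize } |y|\quad\text{subject to } y\ge0,\quad \pi_j(y)\ge1\quad(j<i) \tag{3}$$
*has a unique optimal solution $y^i$. It satisfies $1+|y^i|\le b^{nT}$ and*
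$$1-\pi_i(y^i)>\tfrac12,\qquad 2^{|i|-|j|}\,(1-\pi_j(y^i))\le\tfrac12\quad(j\ne i). \tag{4}$$

*Proof.* Fix $i$. Starting from $\rho_0=1$, define
$$y^i_l=\beta_l(i_l-1)\,\rho_{l-1},\qquad \rho_l=\rho_{l-1}-\frac{y^i_l}{\beta_l(i_l)} .$$
Each ratio $\beta_l(i_l-1)/\beta_l(i_l)$ is $0$ or $1/b$. Hence
$$1-2^{-n-1}=1-n/b\le\rho_l\le1 .$$
Since $1-\pi_i(y^i)=\rho_n$, the first inequality in (4) holds. Also $1+|y^i|\le1+nb^{nT-1}\le b^{nT}$.

If $j<i$ and $l$ is the first position where they differ, then $\pi_j(y^i)\ge(1-\rho_{l-1})+\rho_{l-1}=1$. So $y^i$ is feasible.

Every feasible $y$ satisfies
$$E_l(y):=y_l-\beta_l(i_l-1)\Big(1-\sum_{q<l}\frac{y_q}{\beta_q(i_q)}\Big)\ge0 .$$
For $i_l=1$ this says $y_l\ge0$, and otherwise it is the constraint with $j=(i_1,\dots,i_{l-1},i_l-1,T,\dots,T)$. The functions $E_1,\dots,E_n$ vanish simultaneously at $y^i$ and nowhere else. For $l=n,\dots,1$ put
$$\lambda_l=1-\sum_{q>l}\lambda_q\,\frac{\beta_q(i_q-1)}{\beta_l(i_l)} .$$
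The ratios here are at most $b^{-2}$, so $0<\lambda_l\le1$ by induction. Comparing coefficients gives $|y|-|y^i|=\sum_l\lambda_lE_l(y)$. Thus $y^i$ is the unique optimum.

For the second inequality in (4) there are three cases.

(a) If $j_l\ge i_l$ for all $l$, then $|j|\ge|i|+1$, while $\pi_j(y^i)\ge0$.

(b) If $j_l\le i_l-2$ for some $l$, then $\pi_j(y^i)\ge b\rho_{l-1}\ge1$.

(c) Otherwise $|j|\ge|i|-n$, and $j_l=i_l-1$ for some $l$. Then $1-\pi_j(y^i)\le1-\rho_{l-1}\le2^{-n-1}$.

In each case the inequality follows. ∎

*Proof of Theorem 3.* In this proof $x_1,\dots,x_n$ denote the coordinates of $x$. Put
$$u_t=10^{-t},\qquad p_t=(u_t,u_t^2,0,\dots,0),\qquad e_t(x)=x_2-(u_t+u_{t+1})x_1+u_tu_{t+1},$$
$$K=\{x\in[0,1]^n\mid e_t(x)\ge0\text{ for }0\le t\le T+1\}.$$
Since $e_s(p_t)=(u_t-u_s)(u_t-u_{s+1})\ge0$, the points $p_0,\dots,p_{T+1}$ lie in $K$. For $1\le t\le T+1$ let
$$g_t(x)=u_t\,\big(e_{t-1}(x)+e_t(x)+x_3+\dots+x_n\big)-12u_t^3 .$$
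Then $g_s(p_t)=u_s(u_t-u_s)(2u_t-10.1\,u_s)-12u_s^3$, and therefore
$$\begin{aligned}
g_s(p_t)&\le-1900\,u_t^3\quad(s<t), &\qquad g_t(p_t)&=-12\,u_t^3,\\
g_s(p_t)&\le20\,u_{t+1}^3\quad(s>t+1), &\qquad g_{t+1}(p_t)&=77.1\,u_{t+1}^3 .
\end{aligned}\tag{5}$$

*The corners.* Let $\delta=u_{T+1}^3$ and $\kappa=\delta^2/n$. For $1\le t\le T$ introduce affine coordinates with origin $p_t$,
$$\eta_t(x)=\kappa^{-1}\big(e_{t-1}(x),e_t(x),x_3,\dots,x_n\big).$$
Let $\sigma_t$ be $1$ minus the sum of these coordinates, and let $S_t$ be the simplex $\{\eta_t\ge0,\ \sigma_t\ge0\}$. The identities
$$e_t-e_{t-1}=9.9\,u_t(x_1-u_t),\qquad x_2-u_t^2=e_t+1.1\,u_t(x_1-u_t)$$
show that $\|x-p_t\|_\infty\le\kappa/u_t<\delta/(2n)$ on $S_t$. The functions $g_s$ and the constraint functions of $K$ have gradients of $1$-norm at most $2n$. So on $S_t$ each of them differs from its value at $p_t$ by less than $\delta$.

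Apart from the $n$ constraints $\eta_t\ge0$, every constraint of $K$ has slack at least $0.81\,u_t^2>\delta$ at $p_t$. Hence $S_t=\{x\in K\mid\sigma_t(x)\ge0\}$. By (5), on $S_t$ we have
$$g_t>g_s\quad(s<t),\qquad g_{t+1}>g_s\quad(s\ne t+1),\qquad 0<g_{t+1}<g_t+1. \tag{6}$$
It follows from (5) and (6) that $S_1,\dots,S_T$ are disjoint and contain neither $p_0$ nor $p_{T+1}$.

*The function.* For $1\le t\le T$ and $i\in I$, $i\ne\omega$, define
$$g_{t,i}=g_t+h_i\,\big(\sigma_t-\pi_i(\eta_t)\big),\qquad h_i=2^{nT+1-|i|}\,b^{nT}.$$
Note that $h_i\ge2b^{nT}$ and
$$g_{t,i}<g_t\quad\text{on }K\setminus S_t. \tag{7}$$
Let $Q$ be the maximum of all the $g_t$ and $g_{t,i}$. Like any maximum of finitely many affine functions, it is the recourse cost of a program with one scenario and complete recourse.

Start at $p_0$. By (5) and (7) the only active piece there is $g_1$, so $\ell_0=g_1$. We claim that for $t=1,\dots,T$ the method, having added $g_t$, adds the $g_{t,i}$ in the order of $I$ and then adds $g_{t+1}$. Suppose, for some $t$ and some $i\in I$, that the cuts added so far are those of the earlier corners, $g_t$, and the $g_{t,j}$ with $j<i$.

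*The next trial point.* Write $\eta,\sigma$ for $\eta_t,\sigma_t$, and let $\varphi$ be the maximum of $g_t$ and the $g_{t,j}$ with $j<i$. The maximum of all current cuts is at least $\varphi$ on $K$, and by (6) and (7) it equals $\varphi$ on $S_t$. Put $\sigma^*=1/(1+|y^i|)$, and let $x^*\in S_t$ be the point with $\eta=\sigma^*y^i$, at which $\sigma=\sigma^*$. To show that $x^*$ is the unique master solution, it suffices to show that it is the only minimizer of $\varphi$ on $K$.

Since $g_t=g_t(p_t)+\kappa u_t(1-\sigma)$ and $y^i$ is feasible for (3),
$$\varphi(x^*)=g_t(p_t)+\kappa u_t(1-\sigma^*).$$
For $x\in K$ let $\tau$ be the least nonnegative number such that $\pi_j(\eta)\ge\sigma-\tau$ for all $j<i$. Then
$$1-\sigma=|\eta|\ge(\sigma-\tau)\,|y^i| .$$
This is trivial if $\sigma\le\tau$, and otherwise it holds because $\eta/(\sigma-\tau)$ is feasible for (3). It implies $\sigma\le\sigma^*+\tau$. As every $h_j$ exceeds $1$, we have $\varphi(x)\ge g_t(x)+\tau$, and so
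$$\varphi(x)\ge\varphi(x^*)+(1-\kappa u_t)\,\tau .$$
A minimizer therefore has $\tau=0$, and then $\sigma=\sigma^*$. At such a point $\eta/\sigma^*$ is optimal for (3), so the point is $x^*$.

*The next cut.* At $x^*$ we have
$$g_{t,j}-g_t=h_j\,\sigma^*\,(1-\pi_j(y^i)).$$
If $i\ne\omega$, Proposition 5 shows that this quantity is strictly largest for $j=i$, where it exceeds $1$. By (6) and (7), $g_{t,i}$ is then the only active piece of $Q$ at $x^*$. If $i=\omega$, all these quantities are nonpositive, and the only active piece is $g_{t+1}$. This proves the claim.

*The count.* The first $T^{n+1}$ trial points thus lie in $S_1\cup\dots\cup S_T$, where $Q>0$ by (6). On the other hand, $Q(p_{T+1})=-12\delta$ by (5) and (7). None of these trial points is $\delta$-optimal.

The formulas for $h_i$, $\kappa$ and $\delta$ show that the Lipschitz constant $L$ of $Q$ satisfies $L/\delta\le H^T$ for some $H>1$ depending only on $n$. Given a small $\varepsilon$, take $T=\lfloor\log(1/\varepsilon)/\log H\rfloor$ and replace $Q$ by $Q/L$. The trial points are unchanged and $\delta/L\ge\varepsilon$, so the theorem follows. ∎

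Finally, Nemirovskii's example shows that some condition on ties is needed in Theorem 1. Let $K$ be the Euclidean unit ball of $\mathbb R^n$, $n\ge3$, write $x=(v,\zeta)$ with $\zeta\in\mathbb R$, and for small $\varepsilon$ take $c=0$ and
$$Q(v,\zeta)=\max\{\zeta,\ -\zeta,\ \|v\|-1+2\varepsilon\}.$$
Starting at $(0,1)$, the method obtains the cuts $\zeta$ and $-\zeta$. From then on the master value is $0$. A trial point $(v,0)$ with $\|v\|=1$ has gap $2\varepsilon$, and its cut excludes only those points $(v',0)$ of the sphere with $\|v'-v\|<2\sqrt\varepsilon$. A free choice among the optimal solutions can therefore prolong the run to the order of $\varepsilon^{-(n-2)/2}$ steps. By Theorem 1, every fixed rule ends it within $O((\log(1/\varepsilon))^{n+1})$ steps.
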